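\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\nH}[1]{\|#1\|_{\mathcal H}}

\title{Doubly Exponential Coordination of Linear Multi-Robot Systems
with $C^\infty$ Strongly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Li, Zhao, Ding and Huang showed that heterogeneous discrete-time linear robots can be steered asymptotically to the minimiser of a sum of local costs, with one gradient evaluation and two broadcast vectors per robot and step. We study how fast this can be done in exact arithmetic. We keep their assumptions on the graph and the robots, and assume that the total cost is strongly convex with Lipschitz gradient, with known constants. We give a controller that uses a fixed spanning tree, has the same gradient and message budget, and converges from every initial state. For a $C^\infty$ total cost, its error at step $k$ is eventually below $\exp(-\exp(\gamma k/13))$, where
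\[
\gamma=\frac{\log(1+\sigma+q/D)}{q+D},\qquad
\sigma=\min\Big\{s\ge1:\binom{q+s}{q}>D\Big\},
\]
$q$ is the output dimension and $D$ is the diameter of the graph. Conversely, for any condition number above one, no deterministic controller making one value and gradient evaluation per robot and step can guarantee an exponent above $25\gamma$, even with real-analytic costs and unlimited messages. Among all such controllers, the best exponent is asymptotic to $\log D/(qD)$ for fixed $q$ and large $D$, and to $(\log q)/q$ for a fixed graph and large $q$.
\end{abstract}

\noindent\textbf{Keywords:} Optimal Coordination, Multi-robot Systems, Distributed Optimisation, Order of Convergence, Lower Bounds

\section{Introduction}

A team of robots often has to meet at the point that is best for the team, although each member knows only its own cost and talks only to its neighbours. This paper asks how quickly the robots can approach that point.

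Our starting point is the main theorem of Dong \textit{et al.} \cite[Theorem 2]{dong}. It concerns controllable discrete-time linear robots that satisfy a rank condition, communicate over a connected undirected graph, and have strongly convex costs with Lipschitz gradients. A primal--dual reference generator followed by an output regulator is shown to drive all outputs to the optimum. In each step, every robot evaluates one gradient and broadcasts two vectors. The theorem gives no rate.

Linear rates are available for related generators, and some of them match lower bounds \cite{scaman,kovalev}. Those lower bounds, however, need a decision variable whose dimension is infinite or grows with the running time. The output of a robot has a fixed dimension $q$. They therefore do not settle the speed of coordination.

We keep the regulator of \cite{dong}, take its feedback gain to be deadbeat, and replace the generator. The new generator sends a stream of trial points through the network, so that the time spent waiting for distant robots is used to build a polynomial model of the total gradient. For sufficiently differentiable costs, the number of correct digits then grows exponentially in time. We also prove that no deterministic controller with the same evaluation budget can improve the exponent of this growth by more than a universal factor.

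There are three contributions. All assume exact arithmetic and the graph and robot conditions of \cite{dong}.
\begin{enumerate}
\item For a strongly convex total cost with Lipschitz gradient and known constants, we give a time-invariant controller on a fixed spanning tree that converges linearly from every initial state. Convergence is superlinear if the total cost is twice differentiable at the optimum, doubly exponential if it is $C^\infty$ near the optimum, and exact after a fixed time if it is quadratic (Theorem~\ref{thm:loop}).
\item For every deterministic controller that makes one value and gradient evaluation per robot and step, we construct real-analytic strongly convex costs on which its error is bounded below at every step. Memory, computation and message size are unrestricted (Theorem~\ref{thm:lower}).
\item For $C^\infty$ strongly convex costs, the two bounds determine the best exponent within universal constants, on every graph and in every dimension. They also give its leading term when either the diameter or the dimension grows and the other is fixed (Theorem~\ref{thm:main}).
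\end{enumerate}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} states the problem. Section~\ref{sec:alg} contains the controller and all proofs. Section~\ref{sec:ex} evaluates the bounds on rings, and Section~\ref{sec:con} closes the paper.

\section{Related Work}\label{sec:rel}

The generator used in \cite{dong} is the unconstrained form of the algorithm of Lei \textit{et al.} \cite{lei}. Tang \textit{et al.} combined an exponentially convergent generator with disturbance rejection for identical discrete-time linear agents \cite{tang}. Li \textit{et al.} \cite{li} and Zhang \textit{et al.} \cite{zhang} obtained exponential convergence for heterogeneous agents in continuous time.

For agents without physical dynamics, Scaman \textit{et al.} proved that linear-span methods in $\ell_2$ need order $D\sqrt\kappa\log(1/\varepsilon)$ rounds, where $\kappa$ is the condition number of the total cost. They matched this bound by running Nesterov's method over a spanning tree \cite{scaman}, and we use that scheme as a fallback. Kovalev \textit{et al.} gave optimal gossip methods that use only gradients \cite{kovalev}, and Tian \textit{et al.} studied the exact worst-case linear rates of gradient tracking \cite{tian}. Faster convergence is known in other models. Zhang, You and Ba\c{s}ar obtained quadratic and superlinear convergence by exchanging Hessian information \cite{dan}. Soori \textit{et al.} proved local superlinear convergence of a master--worker quasi-Newton method \cite{soori}. Finite-time averaging is also well known \cite{sundaram}.

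Our tools come from the classical theory of iteration. Reuse of a Jacobian for several corrections is due to Shamanskii \cite{shamanskii}, and Brent optimised the efficiency of such methods \cite{brent}. Miranker \cite{miranker} and Winograd \cite{winograd} studied the order gained from simultaneous evaluations in scalar root finding. Our case $q=1$ is a network analogue of their setting. Brent, Winograd and Wolfe bounded the order of scalar root finders by constructing analytic functions consistent with all past evaluations \cite{bww}, and Wo\'zniakowski developed a theory of maximal order for operator equations \cite{woz}. Our lower bound combines the idea of \cite{bww} with two standard devices: moving the optimum in a direction that the queries have not explored \cite{ny}, and dividing a hard function between two agents \cite{as,scaman}.

We know of no earlier result that determines the best order of convergence jointly in the dimension and the diameter. Table~\ref{tab} locates our result.

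\begin{table}[ht]
\centering\small
\caption{Convergence guarantees for strongly convex costs.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Work & Linear dynamics & Convergence & Matching lower bound\\ \hline
\cite{dong} & heterogeneous, discrete & asymptotic & --\\ \hline
\cite{li,zhang} & heterogeneous, continuous & exponential & --\\ \hline
\cite{scaman,kovalev} & none & linear & span methods, $q=\infty$\\ \hline
\cite{dan} & none & quadratic, using Hessians & --\\ \hline
\textbf{this paper} & heterogeneous, discrete & doubly exponential ($C^\infty$) & deterministic, every $q$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\B$ is the closed unit ball of $\R^q$, and $\Pi$ is the projection onto $\B$. The pseudoinverse of $H$ is $H^\dagger$. Logarithms are natural, and the degree of a polynomial is its total degree.

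\subsection{Graph Theory}
The robots are the nodes $1,\dots,N$ of a graph $\mathcal G$, with $N\ge2$.

\begin{assumption}\label{as:graph}
$\mathcal G$ is connected, and each link carries messages in both directions.
\end{assumption}

Let $D$ be the diameter of $\mathcal G$ and $h\le D$ its radius. Number the robots so that robot $1$ is within distance $h$ of all others, and fix a shortest-path spanning tree rooted there. Robot $i$ has depth $h_i$, set of children $\mathcal C_i$ and, if $i\neq1$, parent $\pi(i)$.

\subsection{Optimal Coordination}
Robot $i$ has the dynamics
\begin{equation}\label{plant}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),
\end{equation}
with $x_i\in\R^{n_i}$ and $y_i\in\R^q$, and a differentiable cost $f_i:\R^q\to\R$. Put $n=\max_in_i$, $f=\sum_if_i$ and $g=\nabla f$.

\begin{assumption}\label{as:cost}
For known constants $0<\mu\le L$, the function $f$ is $\mu$-strongly convex and $g$ is $L$-Lipschitz.
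\end{assumption}

The individual costs need not be convex. Write $\kappa=L/\mu$, and let $y^*$ be the minimiser of $f$. Then
\begin{equation}\label{res}
\mu\|y-y^*\|\le\|g(y)\|\le L\|y-y^*\|.
\end{equation}
The coordination problem is to drive the error $E(k)=\max_i\|y_i(k)-y^*\|$ to zero.

\subsection{Problem Formulation}\label{sec:model}
A deterministic controller is \emph{admissible} if, in each step $k\ge0$, every robot $i$ does the following in order.
\begin{enumerate}
\item It \emph{queries} one point of $\R^q$ and learns $f_i$ and $\nabla f_i$ there.
\item It takes part in one simultaneous exchange of arbitrary messages with its neighbours.
\item It chooses $u_i(k)$.
\end{enumerate}
Each decision may be any function of what the robot has observed so far. The graph, the models, $\mu$, $L$ and the initial states may be known to all robots. The initial states do not depend on the costs.

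For $\mu<L$, let $\mathcal F$ be the set of tuples of $C^\infty$ costs with
\[
(\mu/N)I\preceq\nabla^2f_i(y)\preceq(L/N)I\qquad\text{for all $i$ and $y$}.
\]
A controller \emph{achieves the exponent} $\Gamma$ if, for every tuple in $\mathcal F$,
\[
E(k)\le\exp(-\exp(\Gamma k))\qquad\text{for all sufficiently large }k.
\]
We seek $\Gamma^*$, the supremum of the exponents achieved by admissible controllers.

\begin{remark}
An exponent $\Gamma>0$ means that accuracy $\varepsilon$ is reached within $\Gamma^{-1}\log\log(1/\varepsilon)+O(1)$ steps, where the last term depends on the instance. A linear rate only gives a bound proportional to $\log(1/\varepsilon)$.
\end{remark}

\section{Algorithm Development and Convergence Analysis}\label{sec:alg}

\subsection{High Level Decision-Making}\label{sec:gen}
As in \cite{dong}, robot $i$ evaluates $\nabla f_i$ at a reference $\xi_i(k)\in\R^q$, and broadcasts $\xi_i(k)$ and a second vector $\lambda_i(k)\in\R^q$. We update these vectors by
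\begin{equation}\label{tree}
\begin{aligned}
\xi_i(k+1)&=\xi_{\pi(i)}(k)\qquad(i\ne1),\\
\lambda_i(k+1)&=\nabla f_i\big(\xi_i(k-2h+2h_i)\big)+\sum_{j\in\mathcal C_i}\lambda_j(k).
\end{aligned}
\end{equation}
The delayed gradient is read from a shift register whose initial contents are arbitrary. Put $d=2h+1$. Lemma~\ref{lem:tree} will show that $\lambda_1(k+d)=g(\xi_1(k))$. We say that the root \emph{submits} $\xi_1(k)$. It receives the \emph{answer} in time to choose $\xi_1(k+d)$.

It remains to describe the root's choices. Fix integers $s\ge1$ and $t\ge0$, and let
\[
\mathcal Z=\{\alpha/s:\alpha\in\mathbb Z_{\ge0}^q,\ \alpha_1+\dots+\alpha_q\le s\}\subset\B,
\qquad m=|\mathcal Z|=\binom{q+s}{q}.
\]
Data on $\mathcal Z$ have a unique interpolating polynomial of degree at most $s$. Indeed, the $m$ polynomials $v\mapsto\prod_j\binom{sv_j}{\alpha_j}$ have a unit triangular evaluation matrix on $\mathcal Z$. Define
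\begin{equation}\label{par}
\begin{gathered}
p=s+t+\tfrac12,\qquad T=m-1+(t+1)d,\\
J=\big\lceil\max\{6\sqrt\kappa\log(2\kappa),\,2T/d\}\big\rceil,\qquad
\theta=\sqrt{2\kappa}\,\exp\big(-J/(2\sqrt\kappa)\big).
\end{gathered}
\end{equation}

The root works in cycles. A cycle starts from an estimate $z\in\R^q$ and a radius $\varrho\ge0$. The root submits the $m$ points $z+\varrho v$, $v\in\mathcal Z$, in consecutive steps and waits for the answers, which include $g(z)$. This takes $m-1+d$ steps. Whenever it waits, it repeats its last submission. The cycle then continues in one of three ways.

\begin{description}
\item[Rest: $g(z)=0$.] The next cycle starts from $(z,0)$.

\item[Fast: $0<\|g(z)\|\le\mu\varrho$.] Let $P:\R^q\to\R^q$ be the polynomial map of degree at most $s$ with $P(v)=g(z+\varrho v)$ on $\mathcal Z$, and let $H$ be its Jacobian at $0$. From $v_0=0$, compute
\begin{equation}\label{chord}
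v_{l+1}=\Pi(v_l-H^\dagger g_l),\qquad
g_l=\begin{cases}P(v_l),&0\le l<s,\\ g(z+\varrho v_l),&s\le l<s+t.\end{cases}
\end{equation}
The first $s$ updates are local, and each of the others takes $d$ steps. The whole cycle lasts $T$ steps. The next one starts from
\[
z^+=z+\varrho v_{s+t},\qquad \varrho^+=\min\{\varrho\exp(-T),\,\varrho^p\}.
\]

\item[Slow: $\|g(z)\|>\mu\varrho$.] From $z_0=\bar z_0=z$, run $J$ iterations of Nesterov's method,
\[
z_{l+1}=\bar z_l-\frac1Lg(\bar z_l),\qquad
\bar z_{l+1}=z_{l+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(z_{l+1}-z_l).
\]
The whole cycle lasts at most $T+Jd$ steps. The next one starts from $(z_J,\theta\|g(z)\|/\mu)$.
\end{description}

The root's position in a cycle is stored in a counter with finitely many values, so the routine is time-invariant. It may start at any position and with any register contents, the radius being nonnegative.

\subsection{Control Algorithm for Linear Multi-Robot Systems}
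The condition on the robots is that of \cite{dong}.

\begin{assumption}\label{as:plant}
For each $i$, $(A_i,B_i)$ is controllable and
$\begin{bmatrix}A_i-I&B_i\\C_i&0\end{bmatrix}$ has full row rank.
\end{assumption}

By the rank condition, there are $\Psi_i$ and $G_i$ with
\begin{equation}\label{reg}
(A_i-I)\Psi_i+B_iG_i=0,\qquad C_i\Psi_i=I.
\end{equation}
By controllability and pole placement, there is $K_i$ with $(A_i-B_iK_i)^{n_i}=0$. We use this gain in the tracking law of \cite{dong},
\begin{equation}\label{law}
u_i(k)=-K_ix_i(k)+(G_i+K_i\Psi_i)\xi_i(k).
\end{equation}
We call \eqref{tree}, the root routine and \eqref{law} together the \emph{tree controller}. It is admissible and does not use cost values.

\subsection{Convergence Analysis}
The analysis has five steps. Step~\ref{s1} checks the network layer, Step~\ref{s2} analyses the root routine, and Step~\ref{s3} adds the robot dynamics. Step~\ref{s4} proves the lower bound, and Step~\ref{s5} compares the two bounds.

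\subsubsection{}\label{s1}
We first show that the network acts as a delayed oracle for $g$.

\begin{lemma}\label{lem:tree}
For all initial register contents and all $k\ge0$, the recursion \eqref{tree} gives $\xi_i(k+h_i)=\xi_1(k)$ and $\lambda_1(k+d)=g(\xi_1(k))$.
\end{lemma}
\begin{proof}
The first identity follows by induction on the depth. The second line of \eqref{tree} at time $k+2h-h_i$ then reads
\[
\lambda_i(k+d-h_i)=\nabla f_i(\xi_1(k))+\sum_{j\in\mathcal C_i}\lambda_j(k+d-h_j).
\]
By induction from the leaves, the left side is the sum of $\nabla f_j(\xi_1(k))$ over the subtree rooted at $i$. Take $i=1$.
\end{proof}

\subsubsection{}\label{s2}
We use the standard guarantee for Nesterov's method \cite[Section 2.2]{nesterov}. Under Assumption~\ref{as:cost},
\[
f(z_l)-f(y^*)\le(1-\kappa^{-1/2})^l\Big(f(z_0)-f(y^*)+\frac\mu2\|z_0-y^*\|^2\Big).
\]
By strong convexity, the last bracket is at most $\|g(z_0)\|^2/\mu$. Also, $f(y)-f(y^*)$ is at least $\frac\mu2\|y-y^*\|^2$ and at least $\|g(y)\|^2/(2L)$. Hence
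\begin{equation}\label{nest}
\|z_l-y^*\|\le\sqrt2\,\|g(z_0)\|/\mu,\qquad \|g(z_J)\|\le\theta\|g(z_0)\|.
\end{equation}

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as:cost} hold, and suppose that every submission is answered after $d\ge1$ steps. From any initial state of the root routine, the error $E_0(k)=\|\xi_1(k)-y^*\|$ has the following properties. The constants $M,c>0$ may depend on the parameters, the cost and the initial state.
\begin{enumerate}
\item[(a)] $E_0(k)\le M\exp\big(-k/(8d\sqrt\kappa)\big)$ for all $k$.
\item[(b)] If $g$ is differentiable at $y^*$, then $E_0(k)^{1/k}\to0$.
\item[(c)] If $f$ is $C^{s+2}$ near $y^*$, then $E_0(k)\le\exp(-c\,p^{k/T})$ for all large $k$.
\item[(d)] If $f$ is quadratic, then $E_0(k)=0$ for $k\ge4T+2Jd$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cycle in progress at time $0$ ends within $T+Jd$ steps, and all later cycles use correct answers. We consider only these later cycles. If one of them is a rest cycle, all subsequent submissions equal $y^*$. So for (a)--(c) we may assume that no rest cycle occurs.

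Call $(z,\varrho)$ \emph{certified} if $\|g(z)\|\le\mu\varrho$. By \eqref{res}, this implies
\[
v^*:=(y^*-z)/\varrho\in\B .
\]
By \eqref{nest}, a slow cycle always ends in a certified pair. After at most one slow cycle, the run therefore splits into \emph{blocks} that start and end in certified pairs. A block is either one fast cycle, or a fast cycle followed by a slow one.

(a) A block of the first kind lasts $T$ steps and multiplies the radius by
\begin{equation}\label{f1}
\min\{\exp(-T),\,\varrho^{p-1}\}.
\end{equation}
A block of the second kind lasts at most $2T+Jd\le2Jd$ steps and multiplies the radius by
\begin{equation}\label{f2}
\frac{\theta\|g(z^+)\|}{\mu\varrho}\le\theta\kappa\|v_{s+t}-v^*\|\le2\theta\kappa\le\exp\Big(-\frac{J}{4\sqrt\kappa}\Big).
\end{equation}
The last inequality uses $J\ge6\sqrt\kappa\log(2\kappa)$. In both cases, a block of length $\ell$ multiplies the radius by at most $\exp(-\ell/(8d\sqrt\kappa))$.

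Consider a block with initial radius $\varrho$. The submissions of its fast cycle are within $2\varrho$ of $y^*$, and $\|g(z^+)\|/\mu\le2\kappa\varrho$. If a slow cycle follows, its first $m$ submissions are within $3\varrho$ of $y^*$. By \eqref{nest}, its points $\bar z_l$ are within $3\sqrt2\cdot2\kappa\varrho$ of $y^*$. Thus
\begin{equation}\label{inblock}
E_0(k)\le10\kappa\varrho\quad\text{throughout the block}.
\end{equation}
Block lengths are bounded, so (a) follows. In particular, $\varrho\to0$.

(b) Let $H_*\succeq\mu I$ be the Hessian of $f$ at $y^*$, and put $\hat g(v)=g(z+\varrho v)$. In a fast cycle, uniformly on $\B$,
\[
\hat g(v)=\varrho H_*(v-v^*)+o(\varrho).
\]
Interpolation on $\mathcal Z$ is a fixed linear map that reproduces polynomials of degree at most $s$. Hence $P$ has the same expansion, and $H=\varrho H_*+o(\varrho)$. For small $\varrho$, the matrix $H$ is invertible and $v_l-H^{-1}g_l=v^*+o(1)$ for each $l$. Since $\Pi$ is nonexpansive and fixes $v^*$, we get $v_{s+t}-v^*\to0$. The factors \eqref{f1} and \eqref{f2} therefore both tend to zero, and \eqref{inblock} gives (b).

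(c) Now $g$ is $C^{s+1}$ near $y^*$. We compare $\hat g$ with its Taylor polynomials of degrees $1$ and $s$ at $v^*$, both of which interpolation reproduces. Uniformly on $\B$, this gives
\[
\hat g(v)=\varrho H_*(v-v^*)+O(\varrho^2\|v-v^*\|^2),\qquad
H=\varrho H_*+O(\varrho^2),\qquad P-\hat g=O(\varrho^{s+1}).
\]
Since $\|H^{-1}\|=O(1/\varrho)$, the update \eqref{chord} satisfies
\[
\|v_{l+1}-v^*\|\le O(\varrho)\|v_l-v^*\|+
\begin{cases}O(\varrho^s),&l<s,\\0,&l\ge s.\end{cases}
\]
By induction, $\|v_l-v^*\|=O(\varrho^l)$ for $l\le s+t$. Consequently
\[
\|g(z^+)\|=O(\varrho^{s+t+1})=o(\varrho^p).
\]
For small $\varrho$ we have $\varrho^+=\varrho^p$, and the new pair is certified. From some time on, all cycles are therefore fast, and the radius, which is below one, is raised to the power $p$ every $T$ steps. With \eqref{inblock}, this proves (c).

(d) If $g$ is affine, a fast cycle has $P=\hat g$ and $H=\varrho H_*$. Then $v_l=v^*$ for $l\ge1$, so $z^+=y^*$. After the initial cycle, at most one slow cycle and one fast cycle precede the first rest cycle. That cycle ends by time $2(T+Jd)+2T$.
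\end{proof}

\subsubsection{}\label{s3}
The deadbeat regulator adds only a fixed delay. This gives our strengthening of \cite[Theorem 2]{dong}.

\begin{theorem}\label{thm:loop}
Under Assumptions~\ref{as:graph}--\ref{as:plant}, the tree controller solves the coordination problem from every initial state of the robots and the controller. With $d=2h+1$, statements (a)--(c) of Theorem~\ref{thm:gen} hold for $E(k)$ and for $\max_i\|x_i(k)-\Psi_iy^*\|$. If $f$ is quadratic, both errors vanish for $k\ge4T+2Jd+h+n$.
\end{theorem}
\begin{proof}
Put $\tilde x_i=x_i-\Psi_iy^*$. Equations \eqref{plant}, \eqref{reg} and \eqref{law} give $y_i-y^*=C_i\tilde x_i$ and
\[
\tilde x_i(k+1)=(A_i-B_iK_i)\tilde x_i(k)+B_i(G_i+K_i\Psi_i)(\xi_i(k)-y^*).
\]
By nilpotency and Lemma~\ref{lem:tree}, for $k\ge h+n$,
\[
\tilde x_i(k)=\sum_{l=1}^{n_i}(A_i-B_iK_i)^{l-1}B_i(G_i+K_i\Psi_i)\big(\xi_1(k-l-h_i)-y^*\big).
\]
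Both errors are thus at most a constant times $\max_{1\le l\le h+n}E_0(k-l)$. Lemma~\ref{lem:tree} also shows that Theorem~\ref{thm:gen} applies, and the claims follow.
\end{proof}

\begin{remark}
Superlinear convergence is generic under Assumption~\ref{as:cost} alone. By Rademacher's theorem, $g$ is differentiable outside a null set $X$, and $g(X)$ is null because $g$ is Lipschitz. The minimiser of $f(y)-a^Ty$ is $g^{-1}(a)$. So (b) applies to this cost for almost every $a\in\R^q$.
\end{remark}

\begin{remark}
The tree controller has costs that the controller of \cite{dong} does not. It needs the tree and the constant $\mu$. Each robot stores up to $2h$ delayed gradients, the root solves an interpolation problem, and parents see partial sums of gradients. Interpolation at small radii is also sensitive to rounding and noise, which we do not model.
\end{remark}

\subsubsection{}\label{s4}
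We turn to the lower bound. The costs are built in stages. Each stage moves the minimiser by adding a function that has a double zero at the points queried so far.

Let $\mathcal H$ be the space of bounded holomorphic functions on $\{\zeta\in\mathbb C^q:\|\operatorname{Im}\zeta\|<1\}$ that are real on $\R^q$. Its supremum norm $\nH{\cdot}$ is complete and submultiplicative. Cauchy's estimates along real directions give, on $\R^q$,
\begin{equation}\label{cauchy}
\|\nabla\phi\|\le\nH\phi,\qquad\|\nabla^2\phi\|\le2\nH\phi .
\end{equation}
Put $W(y)=\exp(-y^Ty)$. Then $\omega W\in\mathcal H$ for every real polynomial $\omega$.

\begin{lemma}\label{lem:poly}
There is $c\in(0,1)$, depending only on $q$ and $s$, with the following property. Let $\omega$ have degree at most $s$ and $\nH{\omega W}=1$. Let $\|z\|\le1/2$ and $0<\rho\le1/4$, and let $v$ maximise $|\omega(z+\rho v)|$ over $\B$. Then
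\[
|\omega(y)W(y)|\ge c\rho^s\qquad\text{whenever }\|y-z-\rho v\|\le c\rho.
\]
\end{lemma}
\begin{proof}
Let $\hat\omega(u)=\omega(z+\rho u)$ and $M=\max_{\B}|\hat\omega|$. Norms on polynomials of degree at most $s$ are equivalent, so the coefficients of $\hat\omega$ are $O(M)$. Here all implied constants depend only on $q$ and $s$. The coefficients of $\omega(y)=\hat\omega((y-z)/\rho)$ are then $O(M\rho^{-s})$. Since $\nH{\omega W}=1$, we get $\rho^s=O(M)$.

The gradient of $\hat\omega$ on $2\B$ is also $O(M)$. For small $c$, we therefore have $|\hat\omega|\ge M/2$ within distance $c$ of $v$. The points $y$ in the statement lie in $\B$, where $W\ge\exp(-1)$. Decreasing $c$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:graph} hold and let $0<\mu<L$. Let $s,t$ be positive integers with $\min\{s,t\}=1$, and put $b=1+4st$. Suppose that one of the following holds:
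\[
\text{\rm(I)}\quad\Delta=D\ \text{ and }\ \binom{q+s}{q}>4Dt;\qquad\qquad
\text{\rm(II)}\quad\Delta=1\ \text{ and }\ \binom{q+s}{q}>t+2 .
\]
Then there are $c,\epsilon\in(0,1)$ such that, for every admissible controller, some tuple of real-analytic costs in $\mathcal F$ gives
\begin{equation}\label{lb}
E(k)\ge c\,\epsilon^{\,b^{1+k/(t\Delta)}}\qquad\text{for all }k\ge0.
\end{equation}
In particular, no admissible controller achieves an exponent above $(\log b)/(t\Delta)$.
\end{theorem}

\begin{proof}
In case (I), let $a_1,a_2,\dots$ alternate between two robots at distance $D$. In case (II), let $a_j=1$ for all $j$. Information crosses one link per step, and a robot's query and output at time $k$ precede its evaluation at time $k$. In both cases we therefore have the following locality property.
\begin{quote}
(L) An evaluation by robot $a_j$ at time $k$ cannot affect the queries or outputs of robot $a_{j+1}$ at times before $k+\Delta$.
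\end{quote}

\emph{Parameters.} Take $c$ from Lemma~\ref{lem:poly}. Let $M_0$ bound the $\mathcal H$-norm of $y\mapsto v^T(y-z)W(y)/W(z)$ for all $v,z\in\B$. Set
\[
\eta=\min\Big\{\frac c8,\ \frac{L-\mu}{2N(L+\mu)}\Big\},
\]
and choose $0<\epsilon\le c/8$ so small that
\begin{equation}\label{eps}
tM_0\sum_{w\ge0}c^{-2w-1}\epsilon^{b^w/2}\le\eta .
\end{equation}
We group the stages $j=1,2,\dots$ into windows of length $t$, writing $j=wt+l$ with $w\ge0$ and $1\le l\le t$. Put $\rho_j=\epsilon^{lb^w}$. The exponents $lb^w$ are strictly increasing integers, so $\rho_1=\epsilon$ and $\rho_{j+1}\le\epsilon\rho_j$.

Stage $j$ produces a function $\phi_j\in\mathcal H$. The costs after this stage are
\begin{equation}\label{costs}
f_i^{(j)}(y)=\frac{\mu+L}2\Big(\frac{\|y\|^2}{2N}+\sum_{r\le j,\ a_r=i}\phi_r(y)\Big).
\end{equation}
Let $\mathcal R_j$ be the closed-loop run for these costs. Their sum is a multiple of $F_j=\frac12\|y\|^2+\sum_{r\le j}\phi_r$, whose minimiser we denote by $z_j$. Thus $z_0=0$.

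\emph{Stage $j$.} In the run $\mathcal R_{j-1}$, let $S_j$ be the set of points queried by robot $a_{j+1}$ at the nonnegative times $(j-2)D\le k<jD$ in case (I), and at time $j-1$ in case (II). Let $O_j$ be the set of its outputs at times $(j-1)\Delta\le k<j\Delta$. The set
\[
S_{wt+1}\cup\dots\cup S_j\cup O_j\cup\{z_{j-1}\}
\]
has at most $2Dt+D+1\le4Dt$ points in case (I), and at most $t+2$ points in case (II). By counting dimensions, some nonzero polynomial $\omega_j$ of degree at most $s$ vanishes on it. Scale $\omega_j$ so that $\psi_j=\omega_jW$ has $\nH{\psi_j}=1$. Let $v_j$ maximise $|\omega_j(z_{j-1}+\rho_jv)|$ over $v\in\B$. Define
\[
\Phi_j=\begin{cases}\prod_{r=1}^w\psi_{rt}^2,&l=1,\\[3pt]
\psi_{j-1}\prod_{r=1}^w\psi_{rt}^2,&l\ge2,\end{cases}
\qquad
\phi_j(y)=-\rho_j\,\frac{\Phi_j(y)W(y)}{\Phi_j(z_{j-1})W(z_{j-1})}\,v_j^T(y-z_{j-1}).
\]

\emph{Size of the perturbations.} We show by induction that $\phi_j$ is well defined and that
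\begin{equation}\label{ind}
\nH{\phi_j}\le M_0c^{-2w-1}\epsilon^{b^w/2},\qquad
\|z_j-z_{j-1}-\rho_jv_j\|\le\frac c2\rho_j .
\end{equation}
Suppose that \eqref{ind} holds at all stages before $j$. Then $\|z_r-z_{r-1}\|\le2\rho_r$ for $r<j$. For $1\le r\le r'<j$, it follows that
\[
\|z_{r'}\|\le4\epsilon\le\tfrac12,\qquad\|z_{r'}-z_r\|\le4\epsilon\rho_r\le\tfrac c2\rho_r .
\]
Hence $\|z_{r'}-z_{r-1}-\rho_rv_r\|\le c\rho_r$, and Lemma~\ref{lem:poly} gives
\begin{equation}\label{away}
|\psi_r(z_{r'})|\ge c\rho_r^s .
\end{equation}
Since $\rho_{rt}=\epsilon^{tb^{r-1}}$ and $st(1+b+\dots+b^{w-1})\le b^w/4$, we obtain
\[
\prod_{r=1}^w\psi_{rt}(z_{j-1})^2\ge c^{2w}\epsilon^{b^w/2}.
\]
If $l\ge2$, then $t\ge2$ and so $s=1$. In that case \eqref{away} also gives $|\psi_{j-1}(z_{j-1})|\ge c\epsilon^{(l-1)b^w}$. For every $l$, therefore,
\[
|\Phi_j(z_{j-1})|\ge c^{2w+1}\epsilon^{(l-1/2)b^w}>0 .
\]
Together with $\nH{\Phi_j}\le1$, this proves the first bound in \eqref{ind}.

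By \eqref{cauchy} and \eqref{eps}, $\|\nabla^2F_j-I\|\le2\eta\le1/2$, so $z_j$ exists and is unique. Moreover, $\nabla F_j(z_{j-1})=\nabla\phi_j(z_{j-1})=-\rho_jv_j$ and $\nabla F_j(z_j)=0$. Integrating the Hessian between these points gives $\rho_jv_j=\bar H(z_j-z_{j-1})$ with $\|\bar H-I\|\le2\eta$. Hence $\|z_j-z_{j-1}\|\le2\rho_j$ and
\[
\|z_j-z_{j-1}-\rho_jv_j\|\le4\eta\rho_j\le\frac c2\rho_j .
\]
This completes the induction.

\emph{Double zeros.} We claim that $\phi_j$ and $\nabla\phi_j$ vanish on $S_1\cup\dots\cup S_{j-1}$. A set from an earlier window lies in the zero set of some $\psi_{rt}$ with $r\le w$, and $\phi_j$ has the factor $\psi_{rt}^2$. The remaining sets $S_{wt+1},\dots,S_{j-1}$ occur only if $l\ge2$, and then $s=1$. In that case $\omega_j$ is a nonzero affine function vanishing at $z_{j-1}$. So $v_j$ is parallel to its gradient, and $v_j^T(y-z_{j-1})$ is a multiple of $\omega_j(y)$. Thus $\phi_j$ has the two factors $\psi_{j-1}$ and $\omega_j$, each of which vanishes on the remaining sets. This proves the claim.

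\emph{Consistency of the runs.} We prove the following statement by induction on $j$.
\begin{quote}
(C$_j$) The runs $\mathcal R_{j-1}$ and $\mathcal R_j$ coincide at times before $(j-1)\Delta$. The queries and outputs of robot $a_{j+1}$ coincide in them at times before $j\Delta$.
\end{quote}
Assume (C$_r$) for all $r<j$. The queries recorded in $S_r$ are unchanged in $\mathcal R_r$ by the second part of (C$_r$). They are unchanged in $\mathcal R_{r+1},\dots,\mathcal R_{j-1}$ by the first parts of the later statements. Hence every query of robot $a_j$ before time $(j-1)\Delta$ in $\mathcal R_{j-1}$ lies in $S_1\cup\dots\cup S_{j-1}$. Stage $j$ changes only the cost of $a_j$, and it changes neither the value nor the gradient at these points. Determinism gives the first part of (C$_j$), and (L) gives the second.

\emph{The limit.} We have $\sum_j\nH{\phi_j}\le\eta$, so the costs \eqref{costs} converge to real-analytic costs. These lie in $\mathcal F$ by \eqref{cauchy} and the choice of $\eta$. The gradients converge uniformly, so the minimiser of the limiting sum is $y^*=\lim_jz_j$. By \eqref{away}, $|\psi_j(y^*)|\ge c\rho_j^s$ for every $j$.

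For $r>j$, the function $\phi_r$ has a double zero at each point that $a_r$ queries before time $j\Delta$ in $\mathcal R_j$. The run for the limiting costs therefore coincides with $\mathcal R_j$ before time $j\Delta$. Let $(j-1)\Delta\le k<j\Delta$. By (C$_j$), the output of robot $a_{j+1}$ at time $k$ lies in $O_j$, where $\psi_j$ vanishes. Since $\psi_j$ is $1$-Lipschitz on $\R^q$,
\[
E(k)\ge|\psi_j(y^*)|\ge c\,\epsilon^{slb^w}\ge c\,\epsilon^{b^{w+1}}.
\]
Finally, $w\le(j-1)/t\le k/(t\Delta)$, which gives \eqref{lb}.
\end{proof}

\subsubsection{}\label{s5}
It remains to choose $s$ and $t$ in the two bounds. Define
\[
\sigma=\min\Big\{s\ge1:\binom{q+s}{q}>D\Big\},\qquad
\gamma=\frac{\log(1+\sigma+q/D)}{q+D}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph} and \ref{as:plant} hold, and let $0<\mu<L$. The best exponent $\Gamma^*$ of admissible controllers on the class $\mathcal F$ satisfies the following.
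\begin{enumerate}
\item[(i)] For every graph and every $q\ge1$,
\[
\gamma/13\le\Gamma^*\le25\gamma .
\]
The tree controller, with suitable $s$ and $t$, achieves $\gamma/13$ from every initial state.
\item[(ii)] For fixed $q$ and $D\to\infty$, uniformly over graphs, $\Gamma^*=(1+o(1))\dfrac{\log D}{qD}$. The tree controller attains at least half of this asymptotically, and all of it when $h=(\frac12+o(1))D$, as on trees.
\item[(iii)] For a fixed graph and $q\to\infty$, $\Gamma^*=(1+o(1))\dfrac{\log q}{q}$, and the tree controller attains this asymptotically.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:loop}, the tree controller achieves every exponent below $(\log p)/T$.

(i) For the controller, take $s=\max\{1,\sigma-1\}$ and $t=\lceil q/D\rceil+2$. Then $p>1+\sigma+q/D$ and $m\le\max\{q+1,D\}$. Since $d\le3D$,
\[
T\le q+D+3D(q/D+4)\le13(q+D).
\]
Thus $(\log p)/T>\gamma/13$.

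For the converse we use case (I) of Theorem~\ref{thm:lower}. If $q\ge4D$, take $s=1$ and $t=\lfloor q/(4D)\rfloor$. Then $q+1>4Dt$, $b\le1+q/D$ and $tD\ge q/8\ge(q+D)/10$. Hence $\Gamma^*\le10\gamma$.

If $q<4D$, take $t=1$ and $s=4\sigma+3$. This choice is allowed because
\[
\binom{q+s}{q}=\prod_{j=1}^q\frac{s+j}{j}\ge\frac{s+1}{\sigma+1}\binom{q+\sigma}{q}>4D .
\]
Since $16\sigma+13\le(1+\sigma)^5$ and $q+D<5D$, we obtain
\begin{equation}\label{upD}
\Gamma^*\le\frac{\log(16\sigma+13)}{D}\le25\gamma .
\end{equation}

(ii) From $\binom{q+s}{q}>s^q/q!$ we get $\sigma\le\lceil(q!D)^{1/q}\rceil$. The upper bound then follows from the first inequality in \eqref{upD}.

For the lower bound, take $t=0$ and $s=\lfloor(D/\log D)^{1/q}\rfloor$. Then $m\le(s+1)^q=o(D)$. For any delay $d\ge D$, therefore,
\[
\frac{\log p}{T}=(1+o(1))\frac{\log D}{qd}.
\]
Taking $d=2h+1$ gives the claims about the tree controller.

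To obtain $d=D$ on an arbitrary graph, we use longer messages. Let every robot run its own copy of the root routine from a common initial state, query the submitted point, and forward all gradients it has seen, labelled by robot and time. The gradients evaluated at step $k$ reach every robot before step $k+D$. The copies thus stay identical and receive their answers with delay $D$. Each robot tracks its own copy through \eqref{law}. This controller is admissible, and Theorem~\ref{thm:gen} and the tracking estimate in the proof of Theorem~\ref{thm:loop} apply to it.

(iii) For the controller, take $s=1$ and $t=\lfloor q/\log q\rfloor$. Then $T=q+(t+1)d=(1+o(1))q$ and $\log p=(1+o(1))\log q$. Conversely, for $q\ge3$, case (II) of Theorem~\ref{thm:lower} with $s=1$ and $t=q-2$ gives $\Gamma^*\le\log(4q-7)/(q-2)$.
\end{proof}

\section{Worked Examples}\label{sec:ex}
We evaluate the bounds for planar robots ($q=2$) on the two rings considered in \cite{dong}. The figures come from the theorems, not from simulations.

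\paragraph{Case A.} A ring of four robots has $D=h=2$ and $d=5$. With $s=2$ and $t=0$, we have $T=10$ and $p=5/2$. Theorem~\ref{thm:lower} applies with $s=3$ and $t=1$. Hence
\[
0.091<\frac{\log(5/2)}{10}\le\Gamma^*\le\frac{\log13}{2}<1.29 .
\]
For the tracking costs $\|y-r_i\|^2$ used in \cite{dong}, we may take $\kappa=1$, so $J=5$. With $n=2$, all outputs equal the optimum from step $94$ onwards, whatever the targets and initial states.

\paragraph{Case B.} A ring of ten robots has $D=h=5$ and $d=11$. With $s=3$ and $t=0$, the guaranteed number of correct digits is eventually multiplied by $7/2$ every $20$ steps. Theorem~\ref{thm:lower} applies with $s=5$ and $t=1$, so $0.062<\Gamma^*<0.61$. For a ring of $N\to\infty$ robots, Theorem~\ref{thm:main} gives $\Gamma^*=(1+o(1))(\log N)/N$.

\section{Conclusions}\label{sec:con}
For $C^\infty$ strongly convex costs with Lipschitz gradients, heterogeneous linear robots can reach the optimum doubly exponentially fast in exact arithmetic, using a spanning tree and the gradient and message budget of \cite{dong}. Up to universal constants, the best exponent of deterministic controllers depends only on the output dimension and the diameter. We have not determined the exact exponent for finite $q$ and $D$. We also leave open the lower bound for randomised controllers, and whether two-vector messages attain the leading constant on every graph of large diameter.

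\end{document}
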